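# Truncation-Free Performance Guarantees for Model-Based Meta-Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hiraoka et al. (2021) bound the gap between the true return and the branched-rollout return in model-based meta-reinforcement learning (RL). Their model error compares a model that reads a short window with a predictor that reads the whole history, so it can stay large however much data is collected. We prove a guarantee that charges only the distance to the best *window* predictor, with no assumption on the hidden task process. It implies their theorem, allows learned rewards, and needs only an average policy divergence. The bound is optimal within a factor $1-1/e$ for all parameters, and it is asymptotically exact. When the data policy also reads a window and covers the evaluated policy, we determine the remaining cost of truncation for an exactly fitted model. This cost is zero for rollouts no longer than the model's window minus the policies' window, and that difference is the best rollout length to first order in the policy divergence. For full rollouts, the model error and the policy shift multiply instead of adding.

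## 1 Introduction

Learning each of many related tasks from scratch is expensive. Meta-RL lowers this cost by learning an agent that identifies its current task from recent experience. **Model-free meta-RL** methods train only such an adaptive policy (Rakelly et al., 2019). **Model-based meta-RL** methods also train an adaptive model, and use it to generate fictitious experience (Nagabandi et al., 2019).

A performance guarantee states how far the return in the model can be from the real return. Hiraoka et al. (2021) gave one for their method M3PO by treating histories as states and refining the analysis of Janner et al. (2019).

That guarantee does not account well for the main feature of the setting, which is that the task is hidden. The model in M3PO reads only the last $L$ steps, but its error is measured against the prediction from the entire history. Whatever older observations reveal about the next step therefore counts as model error. No amount of data or model capacity removes this part.

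In this paper, we remove it from the guarantee. Section 4 separates the error of fitting from the error of truncation. Section 5 gives the new guarantees and matching lower bounds. Section 6 draws consequences for the rollout length and the sample size.

**Theoretical contributions:** (1) We replace the model error in the main theorem of Hiraoka et al. by a smaller error that vanishes at the population maximum-likelihood window model (Theorem 1, Corollary 1). (2) For window data policies, we show that truncation is free for short rollouts and is multiplied by the policy shift for long ones (Theorems 2 and 3). (3) We prove lower bounds for all three guarantees (Theorem 4).

**Practical contributions:** (4) We derive a rule that links the rollout length to the window lengths, and a finite-sample guarantee that does not depend on the number of tasks (Corollaries 2 and 3).

## 2 Related work

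Return bounds for branched rollouts in Markov decision processes (MDPs) were given by Janner et al. (2019) and Lai et al. (2020). Lobel and Parr (2024) found the optimal simulation lemma under uniform errors. Xu et al. (2020) showed that a model trained to match the data occupancy avoids one horizon factor. These analyses assume a Markov state, which in meta-RL is the whole history.

Guarantees for finite memory usually require the memory to be nearly sufficient. This is expressed through filter stability (Kara and Yüksel, 2022; Jordan and Kamgarpour, 2026), approximate information states (Subramanian et al., 2022), or an additive task-inference error (Nakhaei et al., 2026). We study policies near the data policy and require nothing of this kind.

Several of our tools are known. A Markov chain built from one-step conditional laws reproduces the marginals of a non-Markov process (Derman and Strauch, 1966; Gyöngy, 1986). Chaudhari et al. (2024) use this fact for policy evaluation with abstract states and importance-weighted fitting. Lemma 1 is a perturbed form of it. The weight in the proof of Theorem 2 is the partial-history importance weight of Hu and Wager (2023). Products and cancellations of errors appear in doubly robust estimation (Jiang and Li, 2016), in Luo et al. (2018), and in Ariq and Ahmad (2026). One of our lower bounds adapts counter-current heat exchange (see Mishchenko and Pshenichka, 2017). To our knowledge, the resulting guarantees for rollouts in an unweighted window model, and their sharpness, are new.

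## 3 Preliminaries

### 3.1 Meta-RL as a partially observable MDP

At time $t$ there is a hidden task $\tau_t$ and an observation $o_t$. After action $a_t$, the agent receives $r_t=r(\tau_t,o_t,a_t)\in[-r_{\max},r_{\max}]$, and $(\tau_{t+1},o_{t+1})$ is drawn given $(\tau_t,o_t,a_t)$. As in Hiraoka et al., the task may change and its transition may depend on the action. All spaces are standard Borel.

The history is $h_t=(o_0,a_0,\dots,o_t)$. Its last $L$ steps are $h_{L:t}=(o_{(t-L)_+},a_{(t-L)_+},\dots,o_t)$. For a policy $\pi$ and $\gamma\in(0,1)$, let $R_t$ be the expected reward at time $t$, and let $J=\sum_t\gamma^tR_t$ be the true return.

### 3.2 Branched rollouts

A rollout branched at time $s$ starts from a real history $h_s$ collected by a data policy $\pi_D$. It then follows $\pi$ in the model. Let $\widehat R_{t,j}$ be its expected model reward at time $t=s+j$.

A *scheme* assigns to each $t$ a probability vector $(\lambda_{t,j})_{0\le j\le t}$. We write
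$$\langle f\rangle=\sum_{t\ge0}\gamma^t\sum_{j=0}^t\lambda_{t,j}f(t,j),\qquad \widehat J=\langle\widehat R_{t,j}\rangle ,$$
and call $\widehat J$ the model return. The full-model rollout uses $j=t$. The $k$-step scheme of Hiraoka et al. takes $j$ uniform on $\{1,\dots,\min(t,k)\}$ for $t\ge1$. They draw the action in the $t=0$ summand from $\pi_D$ rather than $\pi$, and we adopt that convention only in Corollary 1.

Write $\mathbb E_D$ for expectation under the data law, and $\mathrm{TV}$ for total variation distance. Their errors are
$$\epsilon_m=\sup_t\mathbb E_D\,\mathrm{TV}\big(p(\cdot|h_t,a_t),p_\theta(\cdot|h_{L:t},a_t)\big),\qquad \epsilon_\pi=\sup_h\mathrm{TV}\big(\pi_D(\cdot|h),\pi(\cdot|h)\big),$$
where $p(\cdot|h_t,a_t)$ is the conditional law of $o_{t+1}$. Their Theorem 2 states $J\ge\widehat J-C_H(\epsilon_m,\epsilon_\pi)$. Written as a series, their constant is
$$C_H(\epsilon_m,\epsilon_\pi)=r_{\max}\Big\{\frac{2(1+\gamma^2)}{(1-\gamma)^2}\epsilon_\pi+(\epsilon_\pi+\epsilon_m)\sum_{t\ge1}\gamma^t\big(\min(t,k)+1\big)\Big\}.$$

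## 4 Formulating the errors of a window model

Let $x_t=(t,h_{L:t})$ be the *window*, where $L=\infty$ is allowed. The agent has a policy $\pi(a|x)$, a transition model $p_\theta(o'|x,a)$ and a reward model $r_\theta(x,a)\in[-r_{\max},r_{\max}]$. As in M3PO, rollouts are scored by $r_\theta$. The data policy may depend on the whole past, including the hidden tasks.

Under the data law, let $\bar p(\cdot|x_t,a_t)$ be the conditional law of $o_{t+1}$, and let $\bar r(x_t,a_t)$ be the conditional mean of $r_t$. These are the population solutions of maximum likelihood and least squares on windows.

**Definition 1 (Window errors).**
$$\epsilon_w=\sup_t\mathbb E_D\,\mathrm{TV}\big(\bar p(\cdot|x_t,a_t),p_\theta(\cdot|x_t,a_t)\big),\qquad \epsilon_r=\sup_t\mathbb E_D|\bar r(x_t,a_t)-r_\theta(x_t,a_t)|.$$
The model is *exactly fitted* if $\epsilon_w=\epsilon_r=0$.

**Definition 2 (Average policy divergence).** $\epsilon_a=\sup_t\mathbb E_D\,\mathrm{TV}(\pi_D,\pi)$, where both action laws are evaluated at the past at time $t$.

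Clearly $\epsilon_a\le\epsilon_\pi$. Since $\bar p=\mathbb E_D[p(\cdot|h_t,a_t)\mid x_t,a_t]$, Jensen's inequality gives $\epsilon_w\le\epsilon_m$.

The second gap can be large. Let the task be a string of $L+2$ fair bits that the observations display cyclically, and let there be one action. From time $L+1$ on, the next bit is determined by the history and independent of the window. Every window model then has $\epsilon_m\ge1/2$, so $C_H\ge\gamma r_{\max}/(1-\gamma)$. In contrast, $\bar p$ has $\epsilon_w=0$.

## 5 Performance guarantees

The three guarantees below hold for every scheme. Table 1 lists their discrepancies, and Appendix A contains the proofs.

**Table 1:** Discrepancies. The symbols $i,\beta$ are defined in Section 5.2, and $\kappa,\chi$ in Section 5.3.

| | Discrepancy |
|---|---|
| $C_1$ | $2r_{\max}\big\langle\min\{1,(t+j+2)\epsilon_a+j\epsilon_w\}\big\rangle+\dfrac{\epsilon_r}{1-\gamma}$ |
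| $C_2$ | $2r_{\max}\big\langle\min\{1,(t+j-2i)\epsilon_a+(j-i)\epsilon_w\}\big\rangle+\big\langle\beta^{i+1}(2r_{\max}i\epsilon_w+\epsilon_r)\big\rangle$ |
| $C_3$ | $2r_{\max}\big\langle(t-j)\epsilon_a+j\epsilon_w+(j+1)(1+\chi)^{j/2}\sqrt{2\kappa\chi}\big\rangle+\dfrac{\epsilon_r}{1-\gamma}$ |

### 5.1 Performance guarantee for any data policy

**Theorem 1.** *For every task process, data policy and window length,*
$$|J-\widehat J|\le C_1 .$$
*If the reward is known, meaning that $r_t=r_\theta(x_t,a_t)$ identically, then $t+j+2$ can be replaced by $t+j$.*

**Corollary 1.** *Consider the $k$-step model return of Hiraoka et al. If the reward is known, or if $\gamma\ge1/2$, then*
$$|J-\widehat J|\le C_H(\epsilon_w,\epsilon_a)+\frac{\epsilon_r}{1-\gamma}.$$

To recover their Theorem 2, take the history as the hidden state, use its expected reward as the known reward, and put $L=\infty$. Then $\epsilon_w=\epsilon_m$ and $\epsilon_r=0$. For the finite-window model that M3PO trains, Corollary 1 removes the truncation error altogether.

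### 5.2 Performance guarantee when the model remembers more than the policy

**Assumption 1.** For some $\ell\le L$, both $\pi$ and $\pi_D$ depend only on $(t,h_{\ell:t})$. Moreover, $\pi(\cdot|x)\ll\pi_D(\cdot|x)$ for every $x$.

Let $\beta=\sup d\pi/d\pi_D$, with the convention $\infty\cdot0=0$. Define
$$i=i(t,j)=\begin{cases}j,&t\le L,\\ \min(j,L-\ell),&t>L.\end{cases}$$
Let $R^\circ_{t,j}$ be the expected reward at time $t$ in the *real* environment, when $\pi_D$ acts before time $t-j$ and $\pi$ acts from then on. A perfect simulator would return this value.

**Theorem 2.** *Under Assumption 1, $|J-\widehat J|\le C_2$. If the model is exactly fitted, then $\widehat R_{t,j}=R^\circ_{t,j}$ whenever $j\le L-\ell$.*

For $L-\ell$ steps, an exactly fitted window model thus predicts expected rewards as well as a perfect simulator, however large $\epsilon_m$ is.

### 5.3 Performance guarantee with a product of errors

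Let $\chi=\sup_x\chi^2(\pi(\cdot|x)\|\pi_D(\cdot|x))$. Define $\kappa_m$ like $\epsilon_m$, with $\mathrm{KL}(p\|p_\theta)$ in place of $\mathrm{TV}$. Put $r^h_t=\mathbb E_D[r_t|h_t,a_t]$. We measure the full-history error, truncation included, by
$$\kappa=\max\Big\{\min(\epsilon_m,\kappa_m),\ \sup_t\frac{\mathbb E_D(r^h_t-r_\theta(x_t,a_t))^2}{4r_{\max}^2}\Big\}.$$

**Theorem 3.** *Under Assumption 1 with $\chi<\infty$, we have $|J-\widehat J|\le C_3$. In particular, if $\chi\le1-\gamma$, the full-model rollout satisfies*
$$|J-\widehat J|\le\frac{2r_{\max}\big(\gamma\epsilon_w+4\sqrt{2\kappa\chi}\big)}{(1-\gamma)^2}+\frac{\epsilon_r}{1-\gamma}.$$

The full-model bound of Hiraoka et al. has order $r_{\max}(\epsilon_m+\epsilon_\pi)/(1-\gamma)^2$. In terms of the present divergences, it involves the sum $\sqrt{\kappa_m}+\sqrt\chi$. With exact fitting and known rewards, Theorem 3 replaces this sum by the product.

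### 5.4 Comparison with the best possible guarantees

Fix $\gamma$, a scheme, $\ell\le L<\infty$ and $\varepsilon,\zeta\in[0,1]$. Let $G_1(\varepsilon,\zeta)$ be the supremum of $\widehat J-J$ over all instances with $\epsilon_a\le\varepsilon$, $\epsilon_w\le\zeta$ and $\epsilon_r=0$. Let $G_2(\varepsilon,\zeta)\le G_1(\varepsilon,\zeta)$ be the supremum over those that also satisfy Assumption 1. Below, $C_1$ and $C_2$ are evaluated at these error levels.

**Theorem 4.**

*(a)* $G_1(\varepsilon,\zeta)\ge2r_{\max}\langle1-(1-\varepsilon)^{t+j+2}(1-\zeta)^j\rangle$.

*(b)* $G_2(\varepsilon,0)\ge2r_{\max}\langle1-(1-\varepsilon)^{t+j-2i}\rangle$.

*(c) If $\varepsilon>0$, then*
$$G_2(\varepsilon,\zeta)\ge C_1-\frac{28r_{\max}}{1-\gamma}\big((L+1)(2\varepsilon+\zeta)\big)^{1/3}.$$

*(d) Let $\gamma\ge1/2$, $L\le1/(1-\gamma)$ and $\kappa_0,\chi_0\in[0,1-\gamma]$. Some exactly fitted instance satisfies Assumption 1, $\kappa\le\kappa_0$ and $\chi\le\chi_0$, and has full-model gap $|J-\widehat J|\ge c\,r_{\max}\sqrt{\kappa_0\chi_0}/(1-\gamma)^2$. Here $c>0$ is an absolute constant.*

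Recall that $1-e^{-y}\ge(1-1/e)\min(1,y)$ and $1-e^{-y}\ge y-y^2/2$. Parts (a) and (b) therefore show that $C_1$, and $C_2$ for exactly fitted models, are optimal within a factor $1-1/e$. For fixed $\gamma$, both are exact to first order in the errors.

Part (c) covers long horizons, where the accumulated error need not be small. It shows that the slack in these two bounds, multiplied by $1-\gamma$, tends to zero with the errors, uniformly in $\gamma$ and in the scheme. Part (d) shows that the product term for full rollouts has the right order. We do not claim that the factor $\beta^{i+1}$ in $C_2$ is sharp.

## 6 Consequences for model-based meta-RL methods

Theorems 2 and 4(b) identify the best rollout length.

**Corollary 2.** *For fixed $\gamma$, as $\varepsilon\to0$,*
$$G_2(\varepsilon,0)=2r_{\max}\varepsilon\,\langle t+j-2i\rangle+O(\varepsilon^2).$$
*The leading coefficient is minimized over all schemes by taking $j=t$ for $t\le L$ and $j=L-\ell$ for $t>L$.*

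Indeed, $t+j-2i$ equals $t-j$ for $t\le L$, and it equals
$$t-(L-\ell)+|j-(L-\ell)|$$
for $t>L$. Each rollout step up to $L-\ell$ removes one unit of policy divergence, and each further step adds one. A method that uses $k$-step rollouts should therefore give its model $k$ more steps of memory than its policy. M3PO has $\ell=L$. For $t>L$ the coefficient is then $t+j$, which agrees with the preference of Hiraoka et al. for short rollouts.

The fitting error can also be removed with data.

**Corollary 3.** *Let the observation and action sets $\mathcal O,\mathcal A$ be finite, let $L<\infty$, and put $B=(|\mathcal O||\mathcal A|)^{L+1}$. From $n$ independent episodes of $\pi_D$, fit $p_\theta$ and $r_\theta$ by empirical frequencies and means, choosing them arbitrarily on unseen pairs. Branch from these episodes. Then, simultaneously for all window policies $\pi$,*
$$|J-\widehat J|\le2r_{\max}\big\langle\min\{1,(t+j+2)\epsilon_a\}\big\rangle+Z,$$
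*where $Z\ge0$ does not depend on $\pi$ and $\mathbb EZ\le r_{\max}\langle1+2(j+1)\sqrt B\rangle/\sqrt n$.*

## 7 Conclusion

We showed that the guarantee for branched rollouts in meta-RL needs only a model that predicts well from its own window, and we gave matching lower bounds. For window data policies, the remaining effect of truncation is governed by the difference between the model's memory and the policy's memory.

The results have three limits. Exact fitting generally requires the time index as a model input. A replay buffer that mixes several policies is covered by Theorem 1, but may violate Assumption 1. Finally, like Hiraoka et al., we analyze the model return and not the training of the critic.

## Appendix A

By scaling we take $r_{\max}=1$. Throughout, $s=t-j$.

### A.1 Lemmas

We use three standard facts. Total variation does not increase under a common map or kernel. For bounded $f$, $|\mu f-\nu f|\le2\|f\|_\infty\mathrm{TV}(\mu,\nu)$. For kernels $K,K'$,
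$$\mathrm{TV}(\mu\otimes K,\nu\otimes K')\le\mathrm{TV}(\mu,\nu)+\mathbb E_\nu\mathrm{TV}(K,K').\tag{1}$$

**Lemma 1.** *Take any law of $(o_0,a_0,o_1,\dots)$. Let $d_u$ and $d_u^+$ be the laws of $x_u$ and $(x_u,a_u)$, and let $\bar p$ be the induced conditional law of the next observation. Put $\alpha_u=\mathrm{TV}(d_u\otimes\pi,d_u^+)$ and $\omega_u=\mathbb E_{d_u^+}\mathrm{TV}(\bar p,p_\theta)$. Let $q_{s,t}$ be the law of $x_t$ in a rollout of $(\pi,p_\theta)$ started from $d_s$. Then*
$$\mathrm{TV}(q_{s,t},d_t)\le\sum_{u=s}^{t-1}(\alpha_u+\omega_u),\qquad \mathrm{TV}(q_{s,t}\otimes\pi,d_t^+)\le\mathrm{TV}(q_{s,t},d_t)+\alpha_t .$$
*For the data law, $\alpha_u\le\epsilon_a$ and $\omega_u\le\epsilon_w$.*

*Proof.* The second inequality is the triangle inequality through $d_t\otimes\pi$.

The window $x_{u+1}$ is a fixed function of $(x_u,a_u,o_{u+1})$. Under this function, $d_{u+1}$ is the image of $d_u^+\otimes\bar p$. This follows from the definition of $\bar p$ and needs no Markov property. Likewise, $q_{s,u+1}$ is the image of $q_{s,u}\otimes\pi\otimes p_\theta$. By (1),
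$$\mathrm{TV}(q_{s,u+1},d_{u+1})\le\mathrm{TV}(q_{s,u},d_u)+\alpha_u+\omega_u .$$
Induction from $q_{s,s}=d_s$ gives the first inequality.

Finally, let $\nu$ be the data law of the entire past at time $u$. The measures $d_u\otimes\pi$ and $d_u^+$ are images of $\nu\otimes\pi$ and $\nu\otimes\pi_D$ under the same map. Hence $\alpha_u\le\epsilon_a$. ∎

**Lemma 2.** *In the real environment, the laws of the entire past at time $t$ under $\pi$ and $\pi_D$ are within $t\epsilon_a$ in total variation. Moreover,*
$$|R_t-\mathbb E_Dr_t|\le2(t+1)\epsilon_a,\qquad |R_t-R^\circ_{t,j}|\le2(t-j)\epsilon_a .$$

*Proof.* Apply (1) repeatedly, with $\nu$ the data law. Each action adds at most $\epsilon_a$, and each real transition adds nothing. This gives the first two claims. For the last, the two processes use the same kernels from time $t-j$ on. ∎

### A.2 Proofs of the guarantees

**Proof of Theorem 1.** We compare successively $R_t$, $\mathbb E_Dr_t=\mathbb E_D\bar r$, $\mathbb E_Dr_\theta$ and $\widehat R_{t,j}$. Lemma 2, Definition 1 and Lemma 1 give
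$$|R_t-\widehat R_{t,j}|\le2(t+1)\epsilon_a+\epsilon_r+2\big((j+1)\epsilon_a+j\epsilon_w\big).$$
The left side is also at most $2$. Applying $\langle\cdot\rangle$ gives $C_1$.

If the reward is known, $R_t$ and $\widehat R_{t,j}$ are expectations of the same function $\int r_\theta(x_t,a)\pi(da|x_t)$. The two laws of $x_t$ are within $t\epsilon_a+j(\epsilon_a+\epsilon_w)$, by the same lemmas. ∎

**Proof of Corollary 1.** With the time-zero action drawn from $\pi_D$, the $t=0$ error is at most $2\epsilon_a+\epsilon_r$. For $t\ge1$, use the bounds just proved, noting that the mean of $2j$ is $\min(t,k)+1$. The terms containing $j$ give the series in $C_H(\epsilon_w,\epsilon_a)$.

Put $c=0$ for known rewards and $c=2$ otherwise. The remaining coefficient of $2\epsilon_a$ is
$$1+\sum_{t\ge1}\gamma^t(t+c)=\frac{1+\gamma^2-\gamma\big(1-c(1-\gamma)\big)}{(1-\gamma)^2}\le\frac{1+\gamma^2}{(1-\gamma)^2},$$
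because $c(1-\gamma)\le1$ in both cases. ∎

**Proof of Theorem 2.** Put $v=t-i\ge s$. By Lemma 2, $|R_t-R^\circ_{t,i}|\le2v\epsilon_a$. Rollouts branched at $s$ and at $v$ use the same kernels from time $v$ on. Lemma 1 therefore gives
$$|\widehat R_{t,j}-\widehat R_{t,i}|\le2\,\mathrm{TV}(q_{s,v},d_v)\le2(j-i)(\epsilon_a+\epsilon_w).$$

It remains to compare $R^\circ_{t,i}$ with $\widehat R_{t,i}$. Let
$$W=\prod_{u=v}^t\frac{d\pi}{d\pi_D}(a_u\mid u,h_{\ell:u})\le\beta^{i+1}.$$
The definition of $i$ ensures $(v-\ell)_+\ge(t-L)_+$, so $W$ is a function of $(x_t,a_t)$. Let $\mu$ be the law of $(x_t,a_t)$ in a model rollout branched at $v$ that follows $\pi_D$. Changing measure in the real environment and in the model gives
$$R^\circ_{t,i}=\mathbb E_D[Wr_t]=\mathbb E_{d_t^+}[W\bar r],\qquad\widehat R_{t,i}=\mathbb E_\mu[Wr_\theta].$$
Lemma 1, with $\pi_D$ as the rollout policy, gives $\mathrm{TV}(\mu,d_t^+)\le i\epsilon_w$. Hence
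$$|R^\circ_{t,i}-\widehat R_{t,i}|\le\beta^{i+1}(\epsilon_r+2i\epsilon_w).$$
If the bracket vanishes, then $\mu=d_t^+$ and $r_\theta=\bar r$ almost surely. The two rewards then agree even when $\beta=\infty$. This proves the second claim, since $i=j$ for $j\le L-\ell$. Adding the three bounds and using $|R_t-\widehat R_{t,j}|\le2$ proves the first. ∎

**Proof of Theorem 3.** Let $P$ be the data law of $(h_t,a_t)$. Let $Q$ be its law in a model rollout branched at $s$ that follows $\pi_D$. Let $W$ now be the product of the policy ratios at times $s,\dots,t$.

Under both laws, each ratio has conditional mean $1$ and conditional second moment at most $1+\chi$. Under both laws, therefore,
$$\mathbb E(W-1)^2\le V:=(1+\chi)^{j+1}-1\le(j+1)\chi(1+\chi)^j .$$
Since $R^\circ_{t,j}=\mathbb E_P[Wr_t^h]$ and $\widehat R_{t,j}=\mathbb E_Q[Wr_\theta]$,
$$\begin{aligned}R^\circ_{t,j}-\widehat R_{t,j}={}&\mathbb E_P[r^h_t-r_\theta]+(\mathbb E_P-\mathbb E_Q)[r_\theta]\\&+\mathbb E_P[(W-1)(r_t^h-r_\theta)]+(\mathbb E_P-\mathbb E_Q)[(W-1)r_\theta].\end{aligned}$$
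We bound the four terms in absolute value. The first is at most $\epsilon_r$. The second is at most $2j\epsilon_w$ by Lemma 1. The third is at most $2\sqrt{\kappa V}$ by Cauchy–Schwarz.

For the fourth, put $\Delta=\int(dP-dQ)^2/(dP+dQ)$. We have $\Delta\le2\,\mathrm{TV}(P,Q)\le2j\epsilon_m$ by (1). The chain rule also gives
$$\Delta\le2\int(\sqrt{dP}-\sqrt{dQ})^2\le2\,\mathrm{KL}(P\|Q)\le2j\kappa_m.$$
By Cauchy–Schwarz with respect to $P+Q$, the fourth term is at most $\sqrt{2V\Delta}\le2\sqrt{j\kappa V}$.

Using $1+\sqrt j\le\sqrt{2(j+1)}$ and Lemma 2, we obtain $C_3$. If $\chi\le1-\gamma$, then $1+\chi\le1/\gamma$, and so
$$\sum_t\gamma^t(t+1)(1+\chi)^{t/2}\le(1-\sqrt\gamma)^{-2}\le4(1-\gamma)^{-2}.$$
This gives the bound for full rollouts. ∎

**Proof of Corollary 3.** Apply Lemma 1 to the empirical law of the episodes, with marginals $\hat d_u$ and $\hat d_u^+$. For this law $\omega_u=0$.

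Put $z_u=\|\hat d_u^+-d_u^+\|_1$. The triangle inequality gives $\alpha_u\le\epsilon_a+z_u$ for every $\pi$. There are at most $B$ pairs $(x_u,a_u)$ at each time, so $\mathbb Ez_u\le\sqrt{B/n}$.

The mean of $r_\theta$ under $\hat d_t^+$ is the empirical mean reward. Its distance $y_t$ from $\mathbb E_Dr_t$ satisfies $\mathbb Ey_t\le n^{-1/2}$. The proof of Theorem 1 now gives the claim with $Z=\langle y_t+2\sum_{u=t-j}^tz_u\rangle$. ∎

### A.3 Proofs of the lower bounds

Put $q=1-\varepsilon$. The hidden task may include the time and a record of past actions, as Section 3.1 allows.

**Proof of Theorem 4(a).** The tasks $\tau_t$ are independent and uniform on $[0,1]$, and the actions are $[0,1]\cup\{*\}$. The observation is a flag, initially $0$, that becomes $1$ forever after an action $a_t=\tau_t$. The reward is $1$ if the flag is set or $a_t=\tau_t$, and $-1$ otherwise. Let
$$\pi_D=q\,\mathrm{Unif}[0,1]+\varepsilon\delta_{\tau_t},\qquad\pi=q\,\mathrm{Unif}[0,1]+\varepsilon\delta_*.$$
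Then $\epsilon_a=\varepsilon$ and $R_t=-1$.

In the data, the event $\{a_t=\tau_t\}$ has probability $\varepsilon$ and is independent of $(x_t,a_t)$. So, when the flag is $0$ and $a\in[0,1]$, the kernel $\bar p$ keeps the flag at $0$ with probability $q$, and $\bar r=1-2q$.

Let the model keep it at $0$ with probability $q(1-\zeta)$ instead, and let $r_\theta=\bar r$. After the unseen action $*$, or when the flag is already set, the model predicts reward $1$ and a set flag. Then $\epsilon_w\le\zeta$ and $\epsilon_r=0$.

The flag stays at $0$ with probability $q$ per real step and $q^2(1-\zeta)$ per model step. With flag $0$, the mean model reward under $\pi$ is $1-2q^2$. Hence $\widehat R_{t,j}=1-2q^{s+2j+2}(1-\zeta)^j$, which gives the claim. ∎

**Proof of Theorem 4(b).** We encrypt each action with a key that is visible to the policy and leaves the model's window as early as possible.

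*The instance.* The task contains independent uniform keys $K_u\in\mathbb Z_4$. The observation $o_0$ displays $K_0,\dots,K_\ell$, and $o_t$ displays $K_{t+\ell}$ for $t\ge1$. The *type* of an action $a_u\in\mathbb Z_4$ is $y_u=a_u-K_u$. Both policies can read $K_u$ in $h_{\ell:u}$. For small $\delta>0$ and $\rho=1-\delta-\delta^2$, they draw the type independently as follows.

| Type | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\pi_D$ | $\rho q$ | $\rho\varepsilon$ | $\delta^2$ | $\delta$ |
| $\pi$ | $\rho q$ | $0$ | $\rho\varepsilon+\delta^2$ | $\delta$ |

Assumption 1 holds and $\epsilon_a\le\varepsilon$. The observation also displays the flag $F_t=\mathbf 1\{y_u\in\{2,3\}\text{ for some }u<t\}$. The reward is $1$ if $y_u\in\{1,3\}$ for some $u\le t$, and $-1$ otherwise. Thus $R_t\to-1$ as $\delta\to0$.

Take $p_\theta=\bar p$ and $r_\theta=\bar r$. The next key is fresh, and the next flag is determined by $(x_t,a_t)$. The model's transitions therefore coincide with the real ones.

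*The learned reward.* Put $v=0$ if $t\le L$, and $v=t-L+\ell$ otherwise. The pair $(x_t,a_t)$ reveals $y_v,\dots,y_t$. The keys of earlier actions have left the window, so the pair carries information about $y_0,\dots,y_{v-1}$ only through the flags up to $F_v$.

Under the data law, the conditional probability of reward $-1$ is zero if a revealed type lies in $\{1,3\}$. Otherwise there are two cases.

- If $F_v=0$, the hidden types are independent and equal $0$ or $1$ with probabilities $q$ and $\varepsilon$. The probability is $q^v$.
- If $F_v=1$, the first hidden type in $\{2,3\}$ equals $3$ with probability $1/(1+\delta)$. The probability is at most $\delta$.

*The rollout.* As $\delta\to0$, types before time $s$ lie in $\{0,1\}$, and later types lie in $\{0,2\}$. The first case occurs exactly when there is no type $1$ in $[v,s)$ and no type $2$ in $[s,v)$. Its limiting probability is $q^{|s-v|}$. Hence
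$$\widehat R_{t,j}\to1-2q^{v+|s-v|},\qquad v+|s-v|=t+j-2i .$$
Dominated convergence finishes the proof. ∎

**Proof of Theorem 4(c).** The construction makes the fitted model exchange two populations almost completely, although they never exchange in reality.

Put $g=2\varepsilon+\zeta$ and $y=(L+1)g$. We may assume $y\le1$, since otherwise the claimed bound is negative. Set
$$N=\lceil y^{-2/3}\rceil,\qquad D=(2N-1)(L+1),\qquad M=D+L+1=2N(L+1).$$
Fix a small $\delta>0$ and put $g'=(2-\delta)\varepsilon+\zeta\le g$.

*A schedule.* Arrange $[0,1)$ as a first-in first-out queue. At step $u=0,1,\dots$, remove from its front three pieces $T_u,H_u,E_u$ of lengths $\varepsilon,(1-\delta)\varepsilon,\zeta$. Discard $T_u$ and append $H_u,E_u$ at the back. Stop before the first step $I$ with $1-I\varepsilon<(D+1)g$. This rule ensures that no point of $H_u$ is removed again in steps $u+1,\dots,u+D$.

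*The environment.* The task contains a uniform label in $[0,1)$, and the actions are $0$ and $1$. A label in $T_u$ is *tested* at time $u$. At a test, $\pi$ plays $1$, while $\pi_D$ plays $1$ with probability $\delta$. Elsewhere both play $0$, and actions have no effect. The reward is $1$ after action $0$ has been played at a test, and $-1$ otherwise. Thus $R_t=-1$.

The observation displays the label, with two exceptions.

- After action $1$ at a test, it displays $\bot$ forever.
- Labels in $H_u$, and labels in $T_u$ that played $0$, enter an *exchange* at times $u+1,\dots,u+D$. Afterwards the former display their labels again, and the latter display $\bot$ forever.

For the exchange, split $T_u$ into $N$ equal *rows* and $H_u$ into $N$ equal *columns*. There are rounds $2,\dots,2N$, each lasting $L+1$ steps. In round $b+c$, row $b$ and column $c$ both display the symbol $(u,b,c)$. A row or column with no partner in the current round displays its own name, which includes $u$.

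Both policies depend only on the time and the current observation. Assumption 1 holds, and $\epsilon_a\le\varepsilon$.

*The model.* Take $r_\theta=\bar r$. Take $p_\theta=\bar p$, except that a displayed label in $E_u$ is sent to $\bot$ at time $u$. Let $\bot$ be absorbing on unseen windows as well. Then $\epsilon_w\le\zeta$ and $\epsilon_r=0$.

*The exchange in the model.* Each row and each column enters the exchange with data mass $(1-\delta)\varepsilon/N$. Within a round, the model repeats the current symbol. At the end of the round, the window contains only that symbol. From $(u,b,c)$, the model therefore continues as row $b$ or as column $c$ with probability $1/2$ each. In the first case it moves to $(u,b,c+1)$, or finishes as a row if $c=N$. In the second it moves to $(u,b+1,c)$, or finishes as a column if $b=N$.

Let $X$ be the number of row choices before the $N$th column choice in a sequence of fair choices. Then $X$ has mean $N$ and variance $2N$. A rollout that enters as column $c$ finishes as a column exactly when $X\le N-c$. Averaged over $c$, this has probability
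$$\frac{\mathbb E(N-X)_+}{N}=\frac{\mathbb E|N-X|}{2N}\le\eta:=\frac1{\sqrt{2N}}.$$
In all other cases it finishes as a row and reaches $\bot$.

*Counting.* Let $P_{s,t}$ be the probability that, in a rollout branched at $s$, the window at time $t$ contains only the observation $\bot$. Put $s'=\min(s,I)$ and $t'=\min(t,I)$. Two disjoint sets of labels contribute.

First, the pieces $T_u$ with $u<s'$ and $u+M\le s$ have total mass at least $(s'-M)\varepsilon$. They already have such a window at time $s$, and they keep it.

Second, the queue at time $s$ has mass $1-s'\varepsilon$. Of this, at least $\min\{1-s'\varepsilon,(t'-s'-M)g'\}$ is removed at some step $u\in[s,t-M]$. We discard the labels that are in an exchange at time $s$, which have mass at most $D\varepsilon$. Every other label is reproduced by the model until its first such step $u$. It then reaches $\bot$ by time $u+D+1$, unless it lies in $H_u$ and finishes as a column. At most $\lceil1/g'\rceil$ steps remove labels for the first time since $s$. Their pieces $H_u$ have total mass at most $(1+g')/2\le1$, so the exceptions have probability at most $\eta$.

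Adding the two contributions and using $2\varepsilon\le g$, we get
$$P_{s,t}\ge\min\{1,s'\varepsilon+(t'-s')g'\}-2Mg-\eta .$$
If $t>I$, the minimum is at least $I\varepsilon>1-Mg$. In all cases, therefore,
$$P_{s,t}\ge\min\{1,s\varepsilon+jg'\}-3Mg-\eta.\tag{2}$$

*The reward.* The right side of (2) is negative unless $t\ge M$ and $I\ge1$. When both hold, the all-$\bot$ window has data mass at least $(1-\delta)\varepsilon$ with reward $1$, and at most $\delta$ with reward $-1$. Its learned reward thus tends to $1$ as $\delta\to0$. All other learned rewards are at least $-1=R_t$. Since $s\varepsilon+jg=(t+j)\varepsilon+j\zeta$,
$$\liminf_{\delta\to0}\frac{\widehat R_{t,j}-R_t}{2}\ge\min\{1,(t+j+2)\varepsilon+j\zeta\}-(2\varepsilon+3Mg+\eta).$$
Finally, $N\le2y^{-2/3}$ gives $2\varepsilon+3Mg+\eta\le y+6Ny+y^{1/3}\le14y^{1/3}$. Applying $\langle\cdot\rangle$ and Fatou's lemma proves the claim. ∎

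**Proof of Theorem 4(d).** Let $m$ be the largest odd integer not exceeding $1/(1-\gamma)$. Then $m\ge1/(3(1-\gamma))$. The majority of $m$ independent signs with mean $z\in[0,m^{-1/2}]$ has mean
$$\int_0^zm\binom{m-1}{(m-1)/2}2^{1-m}(1-u^2)^{(m-1)/2}\,du\ \ge\ z\sqrt{\frac m{2e}}.\tag{3}$$
Here we used that the central binomial probability is at least $(2m)^{-1/2}$, and that the last factor is at least $e^{-1/2}$.

The actions are independent signs. They are fair under $\pi_D$ and have mean $\sqrt{\chi_0}$ under $\pi$, so $\chi=\chi_0$. The task records the majority $\sigma$ of $a_0,\dots,a_{m-1}$. The observation is $0$ up to time $m+L$. It then makes $m$ steps of size $\pm1$, independent given $\sigma$ and with mean $\sigma\sqrt{\kappa_0}$, and stays constant afterwards. The reward is $\operatorname{sign}(o_t)$ from time $2m+L$ on, and $0$ before.

Take $p_\theta=\bar p$ and the true reward. Among window predictors, $\bar p$ minimizes the expected KL divergence from the full-history predictor. Predicting a fair step costs at most $\kappa_0$, since $\mathrm{KL}\le\chi^2$. Hence $\kappa\le\kappa_0$.

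From time $m+L$ on, the actions in the window are independent of all observations under the data law. The model's observation process is therefore the same under $\pi$ and $\pi_D$. By Lemma 1 its marginals are those of the data, which are symmetric. Thus $\widehat J=0$ for the full-model rollout.

In the real environment, two applications of (3) give
$$J\ge\frac{\gamma^{2m+L}}{1-\gamma}\cdot\frac{m\sqrt{\kappa_0\chi_0}}{2e}\ge\frac{\sqrt{\kappa_0\chi_0}}{384e\,(1-\gamma)^2},$$
because $\gamma^{1/(1-\gamma)}\ge1/4$ for $\gamma\ge1/2$. ∎
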